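\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\vw{{\bm w}}\def\vv{{\bm v}}\def\vx{{\bm x}}\def\vy{{\bm y}}
\def\vp{{\bm p}}\def\ve{{\bm e}}\def\vg{{\bm g}}
\def\mM{{\bm M}}\def\mI{{\bm I}}\def\mP{{\bm P}}\def\mQ{{\bm Q}}
\def\RR{{\mathbb R}}\def\EE{{\mathbb E}}

\title{Sharp Generalization Bounds and Optimal Overlay Networks\\
for Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a uniform stability bound for decentralized federated averaging with momentum on smooth nonconvex losses. For $N$ clients with $n$ examples each, $K$ local steps, $T$ rounds, and a network with spectral gap $1/\tau\ge 1/T$, the bound is of order $(NK\tau)^{\alpha}(T/\tau)^{\gamma}/(Nn)$, up to a logarithmic term. The exponent $\alpha$ is set by the smoothness of the individual losses, and the exponent $\gamma\le\alpha$ by the negative curvature of the global objective alone. The best earlier bounds grow like $T^\alpha$. For long runs, we prove a matching lower bound on the generalization error for bounded-degree expanders and for vertex-transitive networks. It follows that expanders are optimal, up to a constant, among all overlay networks of bounded degree, and that the ring is worse by a factor of order $N^{2(\alpha-\gamma)}$. The upper bound persists under random transient client failures.
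\end{abstract}

\noindent\textbf{Key words.} Decentralized federated learning; Uniform stability; Expander graphs; Lower bounds.

\noindent\textbf{AMS subject classifications.} 68Q32, 68W15, 90C26.

\section{Introduction}
In \emph{federated learning} (FL), $N$ clients fit a common model while each keeps its own data \cite{mcmahan}. If client $i$ draws its examples from a distribution $\mathcal D_i$ and $\ell$ is the loss, the goal is to solve
\begin{equation}\label{eq:risk}
\min_{\vw}\ F(\vw):=\frac1N\sum_{i=1}^N \EE_{z\sim\mathcal D_i}\,\ell(\vw;z).
\end{equation}

\emph{Decentralized federated learning} (DFL) does this without a server. In decentralized federated averaging with momentum (DFedAvgM) \cite{dfedavg}, each client takes $K$ stochastic heavy-ball steps and then averages its model with those of its neighbors in an overlay network. The number of rounds that averaging needs to take effect is the inverse spectral gap $\tau$. It is bounded on expanders and of order $N^2$ on a ring.

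Hua, Miller, Bertozzi, Qian, and Wang \cite{hua} proposed expanders as overlay networks and supported the proposal with a stability theorem. For $L$-smooth nonconvex losses, $n$ examples per client, $T$ rounds, and step sizes $\eta_t\le c/t$, their Theorem 2.5 bounds the uniform stability by
\begin{equation}\label{eq:hua}
\mathcal O\Big(\frac{T^{\alpha}}{n}+\frac{T^{\alpha}}{N}+\tau\Big),\qquad \alpha=\frac{cLK}{1+cLK}.
\end{equation}
This favors expanders, but it does not tend to zero with the amount of data. For decentralized SGD, which has $K=1$ and no momentum, Le Bars et al.\ \cite{lebars} later bounded the generalization error by
\begin{equation}\label{eq:lebars}
\mathcal O\Big(\frac{(NT)^{\alpha}}{Nn}\Big)
\end{equation}
on every network. This is the best rate that we know of in this setting, and it gives no reason to prefer one network to another. In this paper \emph{we lower the exponent of $T$, and we show that the size of the gain is determined by the network.}

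\subsection{Our contribution}
Let $\mu\in[0,L]$ bound the negative curvature of the empirical risk of the pooled data. The choice $\mu=L$ is always valid, so introducing $\mu$ does not restrict the problem. Often $\mu$ is much smaller than $L$, even when the objective of each client is far from convex. Let $\gamma$ be the exponent obtained from $\alpha$ by replacing $L$ with $\mu$; see \eqref{eq:exponents} for the definitions with momentum. We have three results.
\begin{itemize}
\item For $T\ge\tau$, the uniform stability of DFedAvgM is at most of order
\begin{equation}\label{eq:rate}
\frac{(NK\tau)^{\alpha}}{Nn}\Big(\frac T\tau\Big)^{\gamma},
\end{equation}
up to a logarithmic term, and it is always $\mathcal O((NKT)^\alpha/(Nn))$ (Theorem~\ref{thm:upper}). This removes the last two terms of \eqref{eq:hua} and improves \eqref{eq:lebars} by the factor $(T/\tau)^{\alpha-\gamma}$.
\item For long runs, \eqref{eq:rate} is attained by the generalization error itself, simultaneously in $N,n,K,T$, and $\tau$ (Theorem~\ref{thm:lower}). As a consequence, expanders are optimal up to a constant among all bounded-degree networks. When $\mu<L$ they are polynomially better than rings.
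\item The upper bound holds on randomly changing networks. If each client is unreachable with a fixed probability in each round, only the constant changes (Proposition~\ref{prop:failure}).
\end{itemize}

\subsection{Additional related works}
\paragraph{Stability of decentralized algorithms.}
The stability analysis of nonconvex SGD, including the idea of waiting until the replaced example is first drawn, is due to Hardt, Recht, and Singer \cite{hardt}. It has been carried over to networks in two ways. One compares the averaged models of two runs and pays for the disagreement between clients \cite{sunstab,hua}. The other compares the runs client by client and pays nothing for the network \cite{richards,lebars}. We use the second method and then the first, and switch at a time that depends on when the runs separated. Sun, Shen, and Tao \cite{sunshentao} treat local steps and obtain a bound like \eqref{eq:lebars} with an additional factor that grows as the gap closes. Further work covers weaker smoothness \cite{zhu}, multiple gossip steps and unbounded gradients \cite{li}, and high-probability bounds \cite{wang}. In the nonconvex bounds of \cite{sunstab,hua,lebars,sunshentao,li,wang}, the exponent of $T$ is set by the smoothness constant.

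\paragraph{Curvature of the average loss.}
On a single machine, Lei and Ying \cite{leiying} prove stability of SGD when the empirical risk is convex and the individual losses are not. Richards and Rabbat \cite{rabbat} analyze gradient descent through the smallest eigenvalue of the empirical Hessian, and Kuzborskij and Lampert \cite{kuzborskij} obtain a data-dependent exponent for losses with Lipschitz Hessian. Our estimate \eqref{eq:onestep} is of the kind used in \cite{leiying}. It does not suffice on a network, where the clients evaluate their gradients at different points and their curvatures need not cancel. We make no continuity assumption on the Hessian.

\paragraph{Lower bounds.}
Lower bounds for centralized methods on nonconvex losses appear in \cite{zhang,nikolakakis}. We know of no earlier lower bound on the generalization error of DFedAvgM that grows as the spectral gap closes. Our construction stores the sample in the iterate, an idea used by Schliserman, Sherman, and Koren \cite{schliserman} for convex problems. It compresses the stored sample with the tensor-product feature map of Stoudenmire and Schwab \cite{stoudenmire}.

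\subsection{Notations}
Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\mP=\bm 1\bm 1^\top/N$. A bar denotes the average over clients. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

\subsection{Organization}
Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:network} uses them to compare networks, and Section~\ref{sec:failure} treats client failures. The appendix contains the proofs of the results in Section~\ref{sec:theory}.

\section{Theory of DFedAvgM}\label{sec:theory}
The overlay network is a connected undirected graph on $[N]$.

\begin{definition}[Mixing matrix]
A mixing matrix is a symmetric matrix $\mM\in\RR^{N\times N}$ with nonnegative entries such that $\mM\bm1=\bm1$, $M_{ij}=0$ for distinct nonadjacent $i,j$, and $\lambda:=\|\mM-\mP\|<1$. We put $\tau=1/(1-\lambda)$ and write $\lambda_2$ for the second largest eigenvalue. We call $\mM$ transitive if the permutations of $[N]$ that preserve $\mM$ act transitively.
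\end{definition}

A data set $S=(z_{ij})_{i\in[N],j\in[n]}$ gives $n$ examples to each client. Its empirical risk is $F_S=\frac1{Nn}\sum_{i,j}\ell(\cdot;z_{ij})$. All clients start from the same point $\vw^1$. In round $t=1,\dots,T$, client $i$ sets $\vw_i^{t,-1}=\vw_i^{t,0}$ and computes
\begin{align*}
\vw_i^{t,k+1}&=\vw_i^{t,k}-\eta_t\nabla\ell(\vw_i^{t,k};\xi_i^{t,k})+\beta(\vw_i^{t,k}-\vw_i^{t,k-1}),\qquad k=0,\dots,K-1,\\
\vw_i^{t+1,0}&=\sum_{l=1}^N M_{il}\vw_l^{t,K}.
\end{align*}
Here $\beta\in[0,1)$, and $\xi_i^{t,k}$ is the example of client $i$ at an independent uniform index in $[n]$. We write $\bar\vw^t=\frac1N\sum_i\vw_i^{t,0}$. The output is $\mathcal A(S)=\bar\vw^{T+1}$.

With $\omega_k=1+\beta+\dots+\beta^{k-1}$, the local steps sum to
\begin{equation}\label{eq:unroll}
\vw_i^{t,k}=\vw_i^{t,0}-\eta_t\sum_{l=0}^{k-1}\omega_{k-l}\nabla\ell(\vw_i^{t,l};\xi_i^{t,l}).
\end{equation}
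The total weight of a round is $K_\beta=\omega_1+\dots+\omega_K$, which lies between $K$ and $K/(1-\beta)$.

\begin{assumption}[Smoothness]\label{as:smooth}
For every $z$, the function $\ell(\cdot;z)$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Bounded loss and gradient]\label{as:bounded}
For all $\vw$ and $z$, we have $0\le\ell(\vw;z)\le U$ and $\|\nabla\ell(\vw;z)\|\le B$.
\end{assumption}

These are the assumptions of \cite{hardt,lebars}. In \cite{hua} the corresponding conditions are stated for the objectives, but the proof applies them to the individual losses. We do not need the two variance assumptions of \cite{hua}, or its requirement that $c$ be small.

Given $c>0$ and $\mu\in[0,L]$, set
\begin{equation}\label{eq:exponents}
a=cLK_\beta,\qquad b=c\mu K_\beta,\qquad \alpha=\frac a{1+a},\qquad\gamma=\frac b{1+b}.
\end{equation}
If $0\le\eta_t\le c/t$, then by \eqref{eq:unroll} all iterates lie in the ball $\Omega$ with center $\vw^1$ and radius $a(B/L)\ln(eT)$.

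\begin{definition}[Weak convexity]
A function $f$ is $\mu$-weakly convex if
$\langle\nabla f(\vw)-\nabla f(\vv),\vw-\vv\rangle\ge-\mu\|\vw-\vv\|^2$ for all $\vw,\vv\in\Omega$.
\end{definition}

Every $F_S$ is $L$-weakly convex, and usually a smaller constant will do. For example, let $\ell(\vw;(\vx,y))=\phi(\langle\vw,\vx\rangle,y)$ with $\|\vx\|=1$ and $\sup|\phi''|=1$. Then $L=1$, whereas $\mu$ can be taken to be $\|\frac1{Nn}\sum_{i,j}\vx_{ij}\vx_{ij}^\top\|$. This is the reciprocal of the effective rank of the pooled features. It can be small even if the features of each client all point in one direction.

\subsection{Generalization of DFedAvgM}
Two data sets are \emph{neighbors} if they differ in one example. The algorithm is $\epsilon$-\emph{uniformly stable} if $\sup_z\EE[\ell(\mathcal A(S);z)-\ell(\mathcal A(S');z)]\le\epsilon$ for all neighbors $S,S'$. Our main theorem bounds a slightly larger quantity.

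\begin{theorem}[Uniform stability]\label{thm:upper}
Let Assumptions~\ref{as:smooth} and \ref{as:bounded} hold, and let $0\le\eta_t\le c/t$. If $S,S'$ are neighbors and $F_S$ is $\mu$-weakly convex, then
\begin{equation}\label{eq:upper}
\EE\sup_z\big|\ell(\mathcal A(S);z)-\ell(\mathcal A(S');z)\big|\le\epsilon:=C_a\Big(U+\frac{B^2}L\Big)\frac{(NK)^\alpha}{Nn}\min\{T^\alpha,\ \tau^\alpha G\}.
\end{equation}
Here $C_a$ depends only on $a$, we set $G=\infty$ for $T<\tau$, and for $T\ge\tau$
\[
G=\ln(e\tau)+\frac{(T/\tau)^\gamma-1}{\gamma}\quad\text{if }\mu>0,\qquad G=\ln(eT)\quad\text{if }\mu=0.
\]
\end{theorem}

The first entry of the minimum holds for all data sets. It extends \eqref{eq:lebars} to local steps and momentum. The second entry is the main improvement, and it arises as follows. In round $t$ the clients disagree by about $\tau/t$. A perturbation smaller than this can grow like $t^a$, because each client may sit where its own loss is most concave. A larger perturbation feels only the average curvature and grows like $t^b$.

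Now let the $z_{ij}\sim\mathcal D_i$ be independent, and let $\epsilon_{gen}=\EE[F(\mathcal A(S))-F_S(\mathcal A(S))]$.

\begin{corollary}[Generalization]\label{cor:gen}
Let Assumptions~\ref{as:smooth} and \ref{as:bounded} hold, let $0\le\eta_t\le c/t$, and let $\epsilon$ be as in \eqref{eq:upper}.
\begin{enumerate}
\item[(a)] We have $|\epsilon_{gen}|\le\epsilon+U\,\mathbb P(F_S\text{ is not $\mu$-weakly convex})$.
\item[(b)] If the population risk $F$ is $\mu$-weakly convex, then $|\epsilon_{gen}|\le e^{2aKT/n}\epsilon$.
\end{enumerate}
\end{corollary}

Since $KT/n$ is the number of epochs, part (b) shows that the curvature of $F$ suffices for any fixed number of epochs, in any dimension.

\subsection{Sharpness of the bound}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $U,B>0$, $0<\mu\le L$, and $\eta_t=c/t$. Suppose that one of the following holds, and define $\tau_*$ accordingly:
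\begin{enumerate}
\item[(i)] $\mM$ is transitive, $\lambda_2\ge1/2$, and $\tau_*=1/(1-\lambda_2)$;
\item[(ii)] the network has maximum degree at most $d$, $N\ge2(d+1)^2$, and $\tau_*=(d+1)^{-1/2}$.
\end{enumerate}
There is a constant $C_0\ge1$, depending only on $a$ and $b$, with the following property. If
\begin{equation}\label{eq:regime}
C_0\,\tau(N+\ln T)\ \le\ s_T:=(NK)^{\alpha-1}\tau_*^{\alpha}(T/\tau_*)^\gamma\ \le\ n/K,
\end{equation}
then there are a loss satisfying Assumptions~\ref{as:smooth} and \ref{as:bounded}, distributions $\mathcal D_1,\dots,\mathcal D_N$, and an initial point such that $F$ and every possible $F_S$ are $\mu$-weakly convex and
\[
\epsilon_{gen}\ge\frac{\min\{U,B^2/L\}}{C_0}\cdot\frac{(NK\tau_*)^\alpha}{Nn}\Big(\frac T{\tau_*}\Big)^\gamma .
\]
\end{theorem}

Uniform stability bounds $\epsilon_{gen}$, so this is also a lower bound on stability. The left inequality in \eqref{eq:regime} holds once $T$ exceeds a fixed polynomial in $NK\tau$. The right inequality says only that the rate, which equals $Ks_T/n$, is at most one.

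The case $\mu=L$ shows that the exponent $\alpha$ cannot be lowered under Assumptions~\ref{as:smooth} and \ref{as:bounded} alone. It also shows that $K_\beta$ cannot be replaced by $K$ in \eqref{eq:exponents}. The exponent in \eqref{eq:hua} is stated in \cite{hua} for every $\beta$, but the proof there bounds the weights in \eqref{eq:unroll} by one. This is valid only if $\beta=0$ or $K=1$.

\section{Network Topology Design}\label{sec:network}
With bounds on both sides, we can compare the actual worst-case errors of different networks. Fix $0<\mu\le L$ and $\eta_t=c/t$. Let $\mathcal W(\mM)$ be the supremum of $|\epsilon_{gen}|$ over all problems that satisfy Assumptions~\ref{as:smooth} and \ref{as:bounded} and for which $F_S$ is almost surely $\mu$-weakly convex. Put
\[
\mathcal W_0=\frac{(NK)^\alpha T^\gamma}{Nn}.
\]
In this section, implied constants may depend on $a,b,U,B,L$, and in part (a) below on $d$.

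\begin{corollary}[Optimality of expanders]\label{cor:design}\leavevmode
\begin{enumerate}
\item[(a)] Under (ii) and \eqref{eq:regime}, every mixing matrix has $\mathcal W(\mM)\gtrsim\mathcal W_0$.
\item[(b)] If $\tau=\mathcal O(1)$, then $\mathcal W(\mM)\lesssim\mathcal W_0$.
\item[(c)] Under (i) and \eqref{eq:regime}, if $\lambda=\lambda_2$, then $\mathcal W(\mM)\asymp\tau^{\alpha-\gamma}\mathcal W_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:gen}(a) with Theorem~\ref{thm:lower}. In (c) we have $s_T\le\tau(T/\tau)^\gamma$, so \eqref{eq:regime} gives $(T/\tau)^\gamma\ge\ln(eT)$. Hence $T\ge\tau$ and $G\lesssim(T/\tau)^\gamma$.
\end{proof}

\subsection{Comparison to Ring and other regular graphs}
On a $d$-regular graph with adjacency matrix $\bm A$, take $\mM=(\mI+\bm A/d)/2$. This matrix is positive semidefinite, so $\lambda=\lambda_2$. The following comparisons hold in the range \eqref{eq:regime}.

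\paragraph{Expander graphs.}
For a Ramanujan graph with $d\ge3$, the second eigenvalue of $\bm A$ is at most $2\sqrt{d-1}$, so $\tau\le2d/(d-2\sqrt{d-1})$. By parts (a) and (b), no network of maximum degree $d$ improves on it by more than a constant factor, whatever weights are used. The same is true of every family with a gap bounded away from zero. This proves, for worst-case generalization, the near-optimality proposed in \cite{hua}.

\paragraph{Ring graphs.}
The ring has $\lambda=\cos^2(\pi/N)$, so $\mathcal W\asymp N^{2(\alpha-\gamma)}\mathcal W_0$. For instance, let $K=1$, $a=1$, and $\mu=L/100$. Then \eqref{eq:lebars} is $T^{1/2}/(n\sqrt N)$ on every network. The true order is $T^{1/101}/(n\sqrt N)$ on an expander, and it is $N^{99/101}$ times larger on the ring.

\paragraph{Tori and hypercubes.}
The square torus has $\tau\asymp N$, and the hypercube has $\tau=\log_2N$. Their worst-case errors are of order $N^{\alpha-\gamma}\mathcal W_0$ and $(\log N)^{\alpha-\gamma}\mathcal W_0$, respectively.

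\section{Robustness to Client Failures}\label{sec:failure}
Hua et al.\ \cite{hua} ask for theoretical guarantees under node failures. We give one for generalization under transient random failures. Let round $t$ use a random doubly stochastic matrix $\mM_t$. Assume that these matrices are independent of one another, of the data, and of the sampled indices, and that for some $\lambda<1$
\begin{equation}\label{eq:randommix}
\EE\|\mM_t\vx\|^2\le\lambda^2\|\vx\|^2\qquad\text{for all }\vx\perp\bm1.
\end{equation}
Conditions of this form are standard in convergence analysis \cite{koloskova}.

\begin{proposition}[Client failures]\label{prop:failure}
Theorem~\ref{thm:upper} and Corollary~\ref{cor:gen} hold under \eqref{eq:randommix} with $\tau=1/(1-\lambda)$. In particular, let $\mM$ be a positive semidefinite mixing matrix. Suppose that in each round each client is independently unreachable with probability $q<1$. An unreachable client continues its local steps, and the weight of each lost link is moved to the diagonal. Then the bounds hold with $\tau$ replaced by $2\tau(\mM)/(1-q)^2$.
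\end{proposition}
\begin{proof}
The appendix proves both results under \eqref{eq:randommix}. In the failure model, $\mI-\mM_t$ is the weighted Laplacian of the surviving links, so $\bm0\preceq\mM\preceq\mM_t\preceq\mI$. Therefore
\[
\EE\mM_t^2\preceq\EE\mM_t=\mI-(1-q)^2(\mI-\mM).
\]
On $\bm1^\perp$ the right side is at most $1-(1-q)^2/\tau(\mM)\le\big(1-(1-q)^2/(2\tau(\mM))\big)^2$.
\end{proof}

\section{Concluding Remarks}
Once the network has had time to mix, the growth of the generalization error of DFedAvgM is governed by the curvature of the global objective. The network contributes a factor of at most $\tau^{\alpha-\gamma}$ in long runs. This factor is exact for the transitive networks of Corollary~\ref{cor:design}(c), and expanders are optimal among bounded-degree networks.

These are worst-case statements. The lower bound uses heterogeneous clients, a very high dimension, and $\mu>0$. We have not determined the exact order for runs shorter than \eqref{eq:regime} allows, or for networks that are neither transitive nor expanders. Permanent and data-dependent failures are not covered.

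\appendix
\section{Technical Proofs}
Throughout, $m=NK$ and $h_t=\eta_tK_\beta\le a/(Lt)$. The sequence $\omega_k$ is nondecreasing and concave with $\omega_0=0$, so
\begin{equation}\label{eq:weights}
\frac kK\,\omega_K\le\omega_k\le\omega_K\quad(0\le k\le K),\qquad \frac{K_\beta}K\le\omega_K\le\frac{2K_\beta}K .
\end{equation}
We also use $\ln(t/s)\le\sum_{l=s}^{t-1}1/l\le1+\ln(t/s)$. In each subsection the auxiliary lemmas follow the main proof.

\subsection{The upper bound}
Here $C$ denotes constants that depend only on $a$, and we put $R=B/L$ and $\nu=K/n$. We allow random mixing matrices that satisfy \eqref{eq:randommix}. A fixed matrix is a special case.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the algorithm on $S$ and $S'$ with the same indices and matrices. Call the iterates $\vw$ and $\vv$, and put
\[
D_t=\frac1N\sum_i\|\vw_i^{t,0}-\vv_i^{t,0}\|,\qquad \bm\Delta_t=\bar\vw^t-\bar\vv^t,
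\]
so that $\|\bm\Delta_t\|\le D_t$. Let $H_t$ count the draws in round $t$ of the position at which $S$ and $S'$ differ. The $H_t$ are independent and identically distributed, with mean $\nu$.

Let $\mathcal E_s$ be the event that $s$ is the first round with $H_s>0$. Write $P_s=\mathbb P(\mathcal E_s)$ and $\EE_sX=\EE[X\mathbf 1_{\mathcal E_s}]$. Then $P_s\le\nu$. Also $P_s\le1/s$, because the $P_s$ are nonincreasing and sum to at most one. The runs coincide if none of $\mathcal E_1,\dots,\mathcal E_T$ occurs. Hence the left side of \eqref{eq:upper} is at most
\[
\sum_{s=1}^TX_s,\qquad X_s:=\min\{U\nu,\ B\,\EE_s\|\bm\Delta_{T+1}\|\}.
\]

\emph{Step 1: the bound $T^\alpha$.} View the run on $S'$ as a run on $S$ in which $H_t$ gradients of round $t$ carry an error of norm at most $2B$. Lemma~\ref{lem:expand} and \eqref{eq:weights} give
\[
D_{t+1}\le e^{a/t}\Big(D_t+\frac{4aRH_t}{mt}\Big).
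\]
On $\mathcal E_s$ we have $D_s=0$. Moreover, $\EE_sH_s\le\nu$, and $\EE_sH_l=\nu P_s\le\nu/s$ for $l>s$. Thus, for $s<t\le T+1$,
\begin{equation}\label{eq:early}
\EE_s\|\bm\Delta_t\|\le\frac{CR}m\sum_{l=s}^{t-1}\Big(\frac tl\Big)^a\frac{\EE_sH_l}l\le CR\nu\,\frac{(t/s)^a}{ms}.
\end{equation}
Comparison with an integral shows that, for every $x>0$,
\begin{equation}\label{eq:sum}
\sum_{s\ge1}\min\{1,(x/s)^{1+a}\}\le(1+1/a)\,x .
\end{equation}
Take $t=T+1$ in \eqref{eq:early} and $x=(T^a/m)^{1/(1+a)}$ in \eqref{eq:sum}. We get $\sum_sX_s\le C(U+BR)\nu x$. Since $\nu x=(mT)^\alpha/(Nn)$, this is the first bound.

\emph{Step 2: the bound $\tau^\alpha G$.} Let $T\ge\tau$, and set
\[
\theta=(m\tau)^{1/(1+a)}\ge1,\qquad t_0=\tau\max\{\ln(e\tau),(T/\tau)^\gamma\}.
\]
Then $(T/\tau)^\gamma\le G$ and $t_0\le\tau G$. Also $\tau/\theta=\theta^a/m\ge1/m$ and $\nu\tau/\theta=(m\tau)^\alpha/(Nn)$. It therefore suffices to prove
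\begin{equation}\label{eq:goal}
\sum_{s=1}^TX_s\le C(U+BR)\,\frac{\nu\tau}\theta\,G .
\end{equation}

The terms with $\theta s\le t_0$ contribute at most $U\nu t_0/\theta\le U\nu\tau G/\theta$. For $\theta s>T$, \eqref{eq:early} gives
\[
X_s\le CBR\nu\,\frac\tau T\Big(\frac T{\theta s}\Big)^{1+a}.
\]
By \eqref{eq:sum}, these terms contribute at most $CBR\nu\tau/\theta$.

It remains to treat $t_0<\theta s\le T$. Use \eqref{eq:early} up to round $t_s=\lfloor\theta s\rfloor+1\le2\theta s$. This gives
\[
\EE_s\|\bm\Delta_{t_s}\|\le CR\nu\,\frac{\theta^a}{ms}=CR\nu\,\frac\tau{\theta s}.
\]
From round $t_s$ on, use Lemma~\ref{lem:late}. With $\phi(x)=T^bx^{-1-b}$, we obtain
\begin{align*}
\EE_s\|\bm\Delta_{T+1}\|
&\le CR\nu\,\frac\tau{\theta s}\Big(\frac T{\theta s}\Big)^b+CRP_s\sum_{t=t_s}^T\Big(\frac Tt\Big)^b\Big(\frac\tau{t^2}+\frac\nu{mt}\Big)\\
&\le CR\nu\tau\,\phi(\theta s)+CRP_s\,\frac\nu m\sum_{t_0<t\le T}\phi(t).
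\end{align*}
The second line uses $P_s\le\nu$ and $\sum_{t\ge t_s}t^{-2}\le2/(\theta s)$.

The function $\phi$ is decreasing. Also $(T/t_0)^b\le(T/\tau)^{(1-\gamma)b}=(T/\tau)^\gamma$ and $b\ge\gamma$. Hence, for every $\vartheta>0$,
\[
\vartheta\sum_{l:\ t_0<\vartheta l\le T}\phi(\vartheta l)\le\int_0^T\phi(\max\{x,t_0\})\,dx=\Big(\frac T{t_0}\Big)^b+\frac{(T/t_0)^b-1}b\le2G,
\]
where the fraction is read as $\ln(T/t_0)$ if $b=0$. Apply this with $\vartheta=\theta$ and $\vartheta=1$, and use $\sum_sP_s\le1$. The remaining terms contribute at most $CBR\nu G(\tau/\theta+1/m)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Expansion]\label{lem:expand}
Let two runs $\vw,\vv$ use the same $L$-smooth losses and the same doubly stochastic matrix in round $t$. Suppose that an error $\bm\zeta_i^{t,k}$ is added to each gradient of the second run. Then
\[
D_{t+1}\le e^{a/t}\Big(D_t+\frac{\eta_t}N\sum_{i=1}^N\sum_{k=0}^{K-1}\omega_{K-k}\|\bm\zeta_i^{t,k}\|\Big).
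\]
\end{lemma}
\begin{proof}
Fix $i$. Let $\varrho_k=\|\vw_i^{t,k}-\vv_i^{t,k}\|$ and $Z=\varrho_0+\eta_t\sum_{l<K}\omega_{K-l}\|\bm\zeta_i^{t,l}\|$. By \eqref{eq:unroll},
\[
\varrho_k\le Z+\eta_tL\sum_{l<k}\omega_{K-l}\varrho_l .
\]
The discrete Gronwall inequality gives $\varrho_K\le Z\prod_{l<K}(1+\eta_tL\omega_{K-l})\le Ze^{a/t}$. Now average over $i$. By the triangle inequality, mixing does not increase the average distance.
\end{proof}

\begin{lemma}[Disagreement]\label{lem:consensus}
Let $\Gamma_t=(\frac1N\sum_i\|\vw_i^{t,0}-\bar\vw^t\|^2)^{1/2}$. If $t\ge\tau\ln(e\tau)$, then, conditionally on the data and all indices, $\EE\Gamma_t+h_tB\le7aR\tau/t$.
\end{lemma}
\begin{proof}
A client moves by at most $h_tB\le aR/t$ during its local steps. So \eqref{eq:randommix} gives $(\EE\Gamma_{t+1}^2)^{1/2}\le\lambda\big((\EE\Gamma_t^2)^{1/2}+aR/t\big)$, and $\Gamma_1=0$. Therefore
\[
\EE\Gamma_t+h_tB\le aR\sum_{l=1}^t\frac{\lambda^{t-l}}l\le aR\Big(\frac{2\tau}t+e^{-t/(2\tau)}\ln(et)\Big),
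\]
where we split the sum at $t/2$. Put $x=t/\tau\ge\ln(e\tau)$. Then $\ln(et)\le2x$, and $2xe^{-x/2}\le5/x$.
\end{proof}

\begin{lemma}[Growth after mixing]\label{lem:late}
In the proof of Theorem~\ref{thm:upper}, if $s<t\le T$ and $t\ge\tau\ln(e\tau)$, then
\[
\EE_s\|\bm\Delta_{t+1}\|\le\exp\Big(\frac bt+\frac{a^2}{2t^2}\Big)\EE_s\|\bm\Delta_t\|+CRP_s\Big(\frac\tau{t^2}+\frac\nu{mt}\Big).
\]
\end{lemma}
\begin{proof}
Let $f_t=\frac1{NK_\beta}\sum_{i,k}\omega_{K-k}\,\ell(\cdot;\xi_i^{t,k})$, with the examples taken from $S$. This function is $L$-smooth. Put
\[
\bm\Delta_t^+=\bm\Delta_t-h_t\big(\nabla f_t(\bar\vw^t)-\nabla f_t(\bar\vv^t)\big).
\]
Mixing preserves averages. In \eqref{eq:unroll}, replace the examples of $S'$ by those of $S$, and move each evaluation point to $\bar\vw^t$ or $\bar\vv^t$. This gives
\[
\|\bm\Delta_{t+1}-\bm\Delta_t^+\|\le h_tL(\Gamma_t+\Gamma_t'+2h_tB)+\frac{4aRH_t}{mt},
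\]
where $\Gamma_t'$ is the disagreement of the second run. The event $\mathcal E_s$ depends only on the indices. By Lemma~\ref{lem:consensus}, applying $\EE_s$ to the right side gives at most $CRP_s(\tau/t^2+\nu/(mt))$.

Let $\mathcal F_t$ be the history before round $t$. It determines $\mathcal E_s$, $\bar\vw^t$, and $\bar\vv^t$. The function $\EE[f_t\mid\mathcal F_t]=F_S$ is $\mu$-weakly convex. Expanding the square, we get
\begin{equation}\label{eq:onestep}
\EE\big[\|\bm\Delta_t^+\|^2\mid\mathcal F_t\big]\le(1+2h_t\mu+h_t^2L^2)\|\bm\Delta_t\|^2\le e^{2b/t+a^2/t^2}\|\bm\Delta_t\|^2 .
\end{equation}
The conditional Jensen inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Let $S^{ij}$ be $S$ with $z_{ij}$ replaced by an independent copy. Since $\mathcal A(S^{ij})$ is independent of $z_{ij}$ and has the law of $\mathcal A(S)$,
\[
\epsilon_{gen}=\frac1{Nn}\sum_{i,j}\EE\big[\ell(\mathcal A(S^{ij});z_{ij})-\ell(\mathcal A(S);z_{ij})\big].
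\]
For (a), bound each term by Theorem~\ref{thm:upper} when $F_S$ is $\mu$-weakly convex, and by $U$ otherwise.

For (b), repeat the proof of Theorem~\ref{thm:upper} with $S'=S^{ij}$, taking expectations over the data as well. Weak convexity was used only in \eqref{eq:onestep}. Let $\mathcal F_t$ now be generated by $z_{ij}$, its copy, and the indices, examples, and matrices used before round $t$. At most $Kt$ examples of each client are revealed, and the others keep their original law. Hence $\EE[f_t\mid\mathcal F_t]-F$ is $(2LKt/n)$-smooth. So \eqref{eq:onestep} holds with $\mu+2LKt/n$ in place of $\mu$. This multiplies the growth factor in Lemma~\ref{lem:late} by at most $e^{2aK/n}$ per round, and the final bound by at most $e^{2aKT/n}$.
\end{proof}

\subsection{The lower bound}
The loss that we construct records the examples drawn early in the run and writes the record into one short vector. It then amplifies this vector and rewards the recorded examples. While the vector is shorter than the disagreement between clients, it is amplified with the help of terms that cancel in $F_S$.

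\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to take $L=1$, so that $b=a\mu$, and to construct a $1$-smooth loss with values in $[0,120]$ and $\epsilon_{gen}\gtrsim Ks_T/n$. Indeed, a nonnegative $1$-smooth function satisfies $\|\nabla\ell\|^2\le2\ell$. The rescaled loss $Lr_0^2\,\ell(\vw/r_0;z)$ with $Lr_0^2=\min\{U,B^2/L\}/240$ therefore satisfies Assumptions~\ref{as:smooth} and \ref{as:bounded}. Its iterates are $r_0$ times those of $\ell$ with step sizes $L\eta_t$.

From now on, $C$ and the implied constants depend only on $a$ and $b$. We fix constants in the order $\kappa,C_1,C_2,\kappa',C_0$. Here $0<\kappa'\le\kappa\le\min\{1,1/(2a)\}$ are small, and $C_1,C_2,C_0\ge1$ are large.

\medskip\noindent\emph{Step 1: the construction.} Put $\theta=(m\tau_*)^{1/(1+a)}\ge1$ and
\[
s=\lfloor C_2^{-\gamma}s_T\rfloor,\quad t_*=\lceil C_1\theta s\rceil,\quad T_*=\theta s\Big(\frac{\theta s}{\tau_*}\Big)^{1/b},\quad\delta=\frac{4\kappa a}{ms},\quad\rho=\frac{\kappa a\tau_*}{4t_*}.
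\]
By taking $C_0$ large, we make $s/(\tau(N+\ln T))$ as large as we wish. Since $\tau_*\le\tau$, we may assume $s\ge\max\{2,b,\tau\}$, $\delta\le1/2$, and $\rho\le1/3$. The identity $\theta s_T=\tau_*^{1-\gamma}T^\gamma$ and the definition of $\theta$ give
\begin{equation}\label{eq:scales}
C_2T_*\le T\le CT_*,\qquad \rho\le\delta\theta^a=\frac{4\kappa a\tau_*}{\theta s}.
\end{equation}
In particular, $T\ge s\ge\tau$.

Client $i$ draws examples $(i,j)$, where the \emph{label} $j$ is uniform on $[J]$ and $J\ge(Nn)^2$ is large. The parameter is
\[
\vw=(u,\vp,\vx,\vy)\in\RR\times\RR^J\times(\RR^2)^{\otimes J}\times\RR^N .
\]
Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\Phi(\vp)=\bigotimes_{j=1}^J(\cos p_j,\sin p_j),\qquad
W(\vp,\vx)=\delta\,\langle\Phi(\vp/\delta),\vx\rangle\big(1-\psi(\|\vx\|/\delta-1)\big).
\]
Let $\bm\Pi_j$ project the $j$th tensor factor onto its second coordinate. Then $\|\Phi(\vp)\|=1$ and $\|\bm\Pi_j\Phi(\vp)\|=|\sin p_j|$.

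Let $\varphi(r)=\max\{r/2,r-\delta\}$. Define $A_0,A_1,A_2$ to vanish at zero and to satisfy
\begin{gather*}
A_0'(u)=\min\{u_+,\,1,\,(11-u)_+\},\\
A_1'(r)=\min\{\varphi(r),\,1,\,(42-r)_+/2\},\qquad A_2'(r)=\min\{\varphi(r),\,(3\kappa\rho-r)_+/2\}.
\end{gather*}
Let $\chi(\vy)=\frac{\vy}{\|\vy\|}\int_0^{\|\vy\|}(1-\psi(v-1))\,dv$. This map is the identity on the unit ball, and $\|\chi\|\le2$. Take $\ve_i$, $\vg_i$, and $\pi$ from Lemma~\ref{lem:separate}, and put
\[
q_i(\vy)=\psi(\langle\ve_i,\vy\rangle/\rho)-\psi(\langle\ve_{\pi(i)},\vy\rangle/\rho).
\]
Then $|q_i|\le1$ and $\sum_iq_i=0$. The loss is $\ell=60-V$, where
\begin{equation}\label{eq:V}
\begin{aligned}
V(\vw;(i,j))={}&\underbrace{\tfrac\mu2A_0(u)}_{\text{clock}}+\underbrace{\kappa(1-\psi(u-1))\sin p_j}_{\text{recorder}}+\underbrace{\kappa\psi(u-9)W(\vp,\vx)}_{\text{writer}}+\underbrace{\kappa'\psi(\|\bm\Pi_j\vx\|-2)}_{\text{reader}}\\
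&+\underbrace{\mu A_1(\|\vx\|)}_{\text{shared amplifier}}+\underbrace{(1-\mu)A_2(\|\vx\|)\,q_i(\vy)}_{\text{private amplifier}}+\underbrace{\kappa\langle\vg_i,\chi(\vy)\rangle}_{\text{separator}} .
\end{aligned}
\end{equation}
We have $|V|\le60$. By Lemma~\ref{lem:regular}, the loss is $1$-smooth, and $F$ and every $F_S$ are $\mu$-smooth, hence $\mu$-weakly convex.

We call $\nabla V$ the \emph{force}. By \eqref{eq:unroll}, a coordinate with nonnegative force does not decrease during the local steps. Its total increase in round $t$ is $a/t$ times a weighted average of the forces in that round.

\medskip\noindent\emph{Step 2: the clock.} Start at $(u^1,\bm0,\bm0,\bm0)$. On $[0,1]$ the force on $u$ is $\mu u/2$ at every client. By linearity, we can choose $u^1\in(0,1)$ so that $u=1$ at every client at the start of round $s$.

The recorder and the writer exert a force of size at most $C\kappa$ on $u$, and only for $u\in[1,2]\cup[9,10]$. For small $\kappa$, the total force on $u$ thus lies in $[\mu/4,\mu]$ on $[1,10]$, and in $[0,\mu]$ on $[10,\infty)$. Let $\Lambda_t=b\sum_{l=s}^{t-1}1/l$. Mixing takes convex combinations, so for $t\ge s$
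\begin{equation}\label{eq:clock}
\min\{10,\,1+\Lambda_t/4\}\le u_i^{t,k}\le1+\Lambda_{t+1}.
\end{equation}
Let $t_1,t_2,t_3$ be the first rounds with $\Lambda_t\ge4,6,36$, respectively. The increments of $\Lambda_t$ are at most $b/s\le1$. Hence $t_2-t_1\ge s/b$, $\Lambda_{t_2}\le7$, and $t_3\le Cs$. By \eqref{eq:clock}, the recorder vanishes from round $t_1$ on, the writer vanishes before round $t_2$, and $\psi(u-9)=1$ from round $t_3$ on.

Up to the start of round $t_2$ we therefore have $\vx=\bm0$ at every client, and only the separator acts on $\vy$. In rounds $t_1\le t<t_2$ the force on $(u,\vp)$ is the constant $(\mu/2,\bm0)$. The disagreement in these coordinates is at most $C\ln(et_1)$ at round $t_1$, and it then contracts by $\lambda$ in each round. At the start of round $t_2$ it is at most
\begin{equation}\label{eq:agree}
C\ln(eT)\,e^{-s/(b\tau)} .
\end{equation}
Let $\bar u,\bar\vp$ be the averages at that time, and let $\bar\Phi=\Phi(\bar\vp/\delta)$.

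\medskip\noindent\emph{Step 3: a reference run.} At the start of round $t_2$, replace each $(u_i,\vp_i)$ by $(\bar u,\bar\vp)$, and continue without the reader. The bounds \eqref{eq:clock} still apply. We claim that through round $t_*$ all clients share the coordinates $(u,\bar\vp,r\bar\Phi)$ for a scalar $r\ge0$, that the $\vy_i$ follow the run of Lemma~\ref{lem:separate}, and that the force on $r$ is
\begin{equation}\label{eq:force}
f=\mu A_1'(r)+(1-\mu)A_2'(r)+\kappa\delta\,\psi(u-9)\,\frac{d}{dr}\Big[r\big(1-\psi(r/\delta-1)\big)\Big].
\end{equation}
We argue by induction over the local steps. For $s\le t\le t_*$, Lemma~\ref{lem:separate} gives $q_i(\vy_i^{t,k})=1$. This is the maximum of $q_i$, so the private amplifier exerts no force on $\vy$. The writer exerts no force on $\vp$, because the derivatives of the unit vector $\Phi$ are orthogonal to $\Phi$. The forces on $u$ and $\vx$ do not depend on the example, and the force on $\vx$ is $f\bar\Phi$. Finally, $f\ge0$: the last term of \eqref{eq:force} can be negative only on $[\delta,2\delta]$, where $f\ge\mu\delta/2-C\kappa\delta\ge\kappa\delta$. This proves the claim.

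\medskip\noindent\emph{Step 4: growth of $r$.} Consider the recursion with force \eqref{eq:force}, continued for all rounds, and let $r_t$ be its value at the start of round $t$. From round $t_3$ on,
\[
f\ge\kappa\delta\ \text{ on }[0,2\delta],\qquad f=r-\delta\ \text{ on }[2\delta,\kappa\rho],
\]
\[
f\ge\mu(r-\delta)\ \text{ on }[2\delta,1],\qquad f\ge\mu/2\ \text{ on }[1,40].
\]
The second interval may be empty. For $\vartheta\in\{1,\mu\}$, a round spent where $f\ge\vartheta(r-\delta)$ multiplies $r-\delta$ by at least $1+\vartheta a/t$. The product of these factors over $t'\le t<t''$ is at least $(t''/t')^{\vartheta a}/C$.

It follows that $r$ reaches $2\delta$ by round $Cs$. Since $\kappa\rho\le\delta\theta^a$, it reaches $\max\{2\delta,\kappa\rho\}$ by round $C\theta s$. After a further constant factor in time, it reaches $\max\{2\delta,3\kappa\rho\}$. These constants do not depend on $C_1$ or $C_2$, so we can fix $C_1$ such that
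\[
r_{t_*}\ge\max\{2\delta,3\kappa\rho\}.
\]
From then on $A_2'(r)=0$, and $\vy$ has no effect on the other coordinates. Hence the reference run has the coordinates $(u,\bar\vp,r\bar\Phi)$, with force \eqref{eq:force}, in all rounds $t\ge t_2$.

We also have $f\le r+\delta$ always, and $f\le\mu r$ from round $t_*$ on. The Gronwall inequality used in Lemma~\ref{lem:expand} then gives $r_{t_*}\le C\delta\theta^a$, and $r_t\le Cr_{t_*}(t/t_*)^b$ for $t\ge t_*$. By \eqref{eq:scales} and the definition of $\rho$, both $r_{t_*}$ and $r_{t_*}-\delta$ are of order $\tau_*/(\theta s)$. Therefore
\[
\min\{1,\,(t/T_*)^b/C\}\le r_t\le C(t/T_*)^b\qquad(t\ge t_*).
\]
Passing from $r=1$ to $r=40$ costs another constant factor in time. These constants do not depend on $C_2$, and $t_*\le CT_*$. So we can fix $C_2$ such that $r_t\ge40$ for all $t\ge C_2T_*$. Also $r_{t_*}\le C\tau/s\le2$ for large $C_0$. With \eqref{eq:scales}, we conclude that
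\begin{equation}\label{eq:timing}
r_{T+1}\ge40,\qquad\text{and}\qquad r\le2\ \text{ throughout all rounds }t\le T/C .
\end{equation}

\medskip\noindent\emph{Step 5: the true run.} The reference run is a run on the full loss in which the gradient of the reader is treated as an error. This error has norm at most $C\kappa'$. By \eqref{eq:timing}, it vanishes in rounds $t\le T/C$. Lemma~\ref{lem:expand} and \eqref{eq:agree} bound the distance between the outputs of the two runs by
\[
CT^a\ln(eT)\,e^{-s/(b\tau)}+C\kappa'\sum_{T/C<t\le T}\frac{(T/t)^a}t .
\]
Fix $\kappa'$ so that the second term is at most $1/2$. Then take $C_0$ large enough that the first term is at most $1/2$. Let $\hat\vx$ be the $\vx$-component of $\mathcal A(S)$. For every sample and every choice of indices, we obtain
\begin{equation}\label{eq:read}
\|\bm\Pi_j\hat\vx\|\ge40\,|\sin(\bar p_j/\delta)|-1\qquad(j\in[J]).
\end{equation}

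\medskip\noindent\emph{Step 6: the generalization error.} The recorder vanishes at the output. The terms of \eqref{eq:V} that do not involve $j$ contribute equally to $F$ and $F_S$. Put $Y_j=\psi(\|\bm\Pi_j\hat\vx\|-2)\in[0,1]$. Then
\begin{equation}\label{eq:gap}
F(\mathcal A(S))-F_S(\mathcal A(S))=\kappa'\Big(\frac1{Nn}\sum_{(i,j)\in S}Y_j-\frac1J\sum_{j=1}^JY_j\Big),
\end{equation}
where the first sum counts examples with multiplicity.

Suppose that label $j$ does not occur in $S$. The reflection $p_j\mapsto-p_j$, $\vx\mapsto\vx-2\bm\Pi_j\vx$ preserves every training loss and fixes the initial point. It therefore fixes all iterates, so $Y_j=0$. Hence the second average in \eqref{eq:gap} is at most $Nn/J$.

Call a position in $S$ \emph{good} if it is drawn exactly once before round $t_1$, and this draw occurs in a round $t\in[s/2,s)$ at a local step $k\le K/2$. By \eqref{eq:regime}, $Kt_1\le Cn$ and $n\ge2$. So each position is good with probability at least
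\[
\frac{Ks}{6n}\Big(1-\frac1n\Big)^{Kt_1}\gtrsim\frac{Ks}n .
\]
Independently of this, all labels in $S$ are distinct with probability at least $1/2$. Suppose that they are, and let $j$ be the label at a good position. Before round $t_2$, the coordinate $p_j$ receives exactly one nonzero force, equal to $\kappa\cos0=\kappa$. By \eqref{eq:unroll} and \eqref{eq:weights},
\[
\bar p_j=\frac{\kappa a\,\omega_{K-k}}{NK_\beta t}\in\Big[\frac{\kappa a}{2ms},\frac{4\kappa a}{ms}\Big]=\Big[\frac\delta8,\delta\Big].
\]
Since $\sin(1/8)>1/10$, \eqref{eq:read} gives $Y_j=1$. Taking expectations in \eqref{eq:gap}, we get
\[
\epsilon_{gen}\ge\kappa'\Big(\frac{Ks}{Cn}-\frac{Nn}J\Big).
\]
As $s\asymp s_T$, choosing $J$ large completes the proof.
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
If $\kappa/\mu$ is below a sufficiently small absolute constant, then each $V(\cdot;(i,j))$ is $1$-smooth, and $F$ and every $F_S$ are $\mu$-smooth.
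\end{lemma}
\begin{proof}
In this proof $C$ is absolute. The gradient of $V$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Write $\partial^2$ for the second derivative in a direction $\dot\vw=(\dot u,\dot\vp,\dot\vx,\dot\vy)$.

The vectors $\Phi$, $\partial_j\Phi$, and $\partial_j\partial_l\Phi$ for $j<l$ are orthonormal, and $\partial_j\partial_j\Phi=-\Phi$. So the first derivative of $\Phi$ in the direction $\dot\vp$ has norm $\|\dot\vp\|$, and
\[
\|\partial^2\Phi\|^2=\|\dot\vp\|^4+4\sum_{j<l}\dot p_j^2\dot p_l^2\le3\|\dot\vp\|^4 .
\]
Since $W$ vanishes for $\|\vx\|\ge2\delta$, we get $|W|\le2\delta^2$, $\|\nabla W\|\le C\delta$, and $\|\nabla^2W\|\le C$, whatever the value of $J$. Thus the recorder, writer, reader, and separator all have Hessians of norm at most $C\kappa$.

Put $\iota=1$ if $2\delta\le\|\vx\|\le2$, and $\iota=1/2$ otherwise. Where $\iota=1$, the writer and the reader vanish. So these four terms contribute at most
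\[
C\kappa\big(\dot u^2+\|\dot\vp\|^2+\|\dot\vy\|^2+(1-\iota)\|\dot\vx\|^2\big)
\]
to $|\partial^2V|$. The clock contributes at most $\mu\dot u^2/2$. The Hessian of a radial function $A(\|\vx\|)$ has eigenvalues $A''(r)$ and $A'(r)/r$, where $r=\|\vx\|$. For $A_1$ and $A_2$ these are at most $\iota$ in absolute value. So the shared amplifier contributes at most $\mu\iota\|\dot\vx\|^2$.

The functions $1\pm q_i$ are nonnegative and $C\rho^{-2}$-smooth, so $\|\nabla q_i\|^2\le C\rho^{-2}(1-|q_i|)$. Also $0\le A_2\le C\kappa^2\rho^2$ and $0\le A_2'\le C\kappa\rho$. Therefore
\begin{align*}
|\partial^2(A_2q_i)|&\le\iota|q_i|\,\|\dot\vx\|^2+C\kappa\sqrt{1-|q_i|}\,\|\dot\vx\|\|\dot\vy\|+C\kappa^2\|\dot\vy\|^2\\
&\le\Big(\iota|q_i|+\frac{1-|q_i|}2\Big)\|\dot\vx\|^2+C\kappa^2\|\dot\vy\|^2\ \le\ \iota\|\dot\vx\|^2+C\kappa^2\|\dot\vy\|^2 .
\end{align*}
Adding the contributions, and using $C\kappa\le\mu/2$, we find
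\[
|\partial^2V|\le\big(\iota+C\kappa(1-\iota)\big)\|\dot\vx\|^2+\Big(\frac\mu2+C\kappa\Big)\big(\dot u^2+\|\dot\vp\|^2+\|\dot\vy\|^2\big)\le\|\dot\vw\|^2 .
\]
In $F$ and $F_S$ every client has weight $1/N$, so the private amplifiers and the separators cancel. The coefficient of $\|\dot\vx\|^2$ then becomes $\mu\iota+C\kappa(1-\iota)\le\mu$, and the other coefficient is also at most $\mu$.
\end{proof}

\begin{lemma}[Separating the clients]\label{lem:separate}
Let $\kappa a\le1/2$ and $h_t=a/t$. In either case of Theorem~\ref{thm:lower}, there are unit vectors $\ve_i\in\RR^N$, vectors $\vg_i\in\RR^N$ with $\|\vg_i\|\le1$ and $\sum_i\vg_i=\bm0$, and a permutation $\pi$ of $[N]$ with the following property. If DFedAvgM starts at $\bm0$ and client $i$ uses the loss $-\kappa\langle\vg_i,\chi(\vy)\rangle$, then
\[
\langle\ve_i,\vy_i^{t,k}\rangle\ge\frac{\kappa a\tau_*}{4t},\qquad\langle\ve_{\pi(i)},\vy_i^{t,k}\rangle\le0
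\]
for all $i,k$ and all $t\ge C\tau(N+\ln\tau)$, where $C$ is absolute.
\end{lemma}
\begin{proof}
\emph{Case (i).} By transitivity, the rows of the orthogonal projection onto the $\lambda_2$-eigenspace have equal norms. Let $\ve_i=\vg_i$ be the $i$th row, normalized. Then $\sum_i\ve_i=\bm0$ and $\sum_lM_{il}\ve_l=\lambda_2\ve_i$.

Consider the bipartite graph on two copies of $[N]$ that joins $i$ to $l$ when $\langle\ve_i,\ve_l\rangle\le0$. It is regular by transitivity, and it has an edge because $\sum_l\ve_l=\bm0$. By Hall's theorem it has a perfect matching, which we take as $\pi$.

By induction, $\vy_i^{t,k}=\sigma^{t,k}\ve_i$ for a common scalar $\sigma^{t,k}\ge0$. The force on $\sigma$ is nonnegative and equals $\kappa$ on $[0,1]$, and mixing multiplies $\sigma$ by $\lambda_2$. Hence $\sigma^{l+1,0}\ge\lambda_2\min\{1,\sigma^{l,0}+\kappa a/l\}$. Fix $t\ge\tau_*+1$, so that $\kappa a\tau_*/t\le1$. Induction on $l\le t$ gives $\sigma^{l,0}\ge\frac{\kappa a}t(\lambda_2+\dots+\lambda_2^{l-1})$. Thus
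\[
\sigma^{t,k}\ge\sigma^{t,0}\ge\frac{\kappa a}t\,\lambda_2\tau_*(1-\lambda_2^{t-1})\ge\frac{\kappa a\tau_*}{4t}.
\]
The second inequality of the lemma follows from the choice of $\pi$.

\emph{Case (ii).} Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $\ve_i$ be the normalized indicator vector of $\mathcal N_i$. Let $\vg_i$ be the $i$th row of $(\mI-\mM)/2$. Each $\mathcal N_i$ meets $\mathcal N_l$ for at most $d^2+1\le N/2$ indices $l$. Hall's theorem therefore gives a permutation $\pi$ with $\mathcal N_i\cap\mathcal N_{\pi(i)}=\emptyset$ for all $i$.

While the iterates stay in the unit ball, the force at client $i$ is $\kappa\vg_i$. Put $\vartheta_k=(\omega_1+\dots+\omega_k)/K_\beta\in[0,1]$. By \eqref{eq:unroll} and induction on $t$, the matrix with rows $\vy_i^{t,k}$ is
\begin{equation}\label{eq:Y}
\frac{\kappa a}2\Big(\frac{\vartheta_k\mI+(1-\vartheta_k)\mM-\mP}t+\mQ_t\Big),
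\end{equation}
where $\mQ_1=\mP-\mM$ and $\mQ_{t+1}=\mM\mQ_t+(\mM-\mP)/(t(t+1))$. We have
\[
\|\mQ_t\|\le\lambda^t+\sum_{l<t}\frac{\lambda^{t-l}}{l(l+1)}\le\min\Big\{2,\ 2e^{-t/(2\tau)}+\frac{4\tau}{t^2}\Big\}.
\]
So \eqref{eq:Y} has norm at most $3\kappa a/2<1$, and the iterates never leave the unit ball. For $t\ge C\tau(N+\ln\tau)$ we also have $\|\mQ_t\|\le1/(Nt)$.

The $i$th row of $\vartheta_k\mI+(1-\vartheta_k)\mM$ is a probability vector supported on $\mathcal N_i$. Since $N\ge4(d+1)$, we conclude that
\[
\frac{2t}{\kappa a}\langle\ve_i,\vy_i^{t,k}\rangle\ge\frac{1-|\mathcal N_i|/N}{\sqrt{|\mathcal N_i|}}-\frac1N\ge\frac{\tau_*}2,\qquad
\frac{2t}{\kappa a}\langle\ve_{\pi(i)},\vy_i^{t,k}\rangle\le-\frac{\sqrt{|\mathcal N_{\pi(i)}|}}N+\frac1N\le0.\qedhere
\]
\end{proof}

\end{document}
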